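# How Much Delay Can Traffic Assignment Absorb? A Minimax Resilience Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation system learns a Wardrop equilibrium from $T$ days of noisy edge travel times, while an attacker holds each report for up to $d$ days. We determine, up to logarithmic factors, the smallest potential gap that any algorithm can guarantee on networks with $m$ edges and demand-weighted route length at most $H$. Without time stamps the gap is $H/\sqrt T+Hd/T$. With time stamps it is

$$\frac{H}{\sqrt T}+\min\left\{\frac{Hd}{T},\ \frac{\sqrt{Hm\,d^3}}{T^2},\ \frac{H\sqrt m\,d^2}{T^{5/2}}\right\}.$$

Time stamps therefore raise the harmless delay from $\sqrt T$ to $\max\{\sqrt T,\ T/m^{1/4},\ T(H/m)^{1/3}\}$, which is linear in the horizon on any fixed network. The latencies need not be smooth, and the attacker may read each report before deciding when to release it.

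## I. Introduction

An *Intelligent Navigation System* (INS) learns how roads respond to traffic by assigning flows and recording travel times. An attacker who jams the reporting channel can disrupt this process without falsifying anything. Late reports leave the INS fewer chances to adapt, and selectively late reports bias what it sees.

Pan, Li and Zhu [1] formalized this threat. They proved that *Delayed Mirror Descent* approaches the minimum of the Beckmann potential at rate $\tilde O(\sqrt{d^3/T})$ when reports arrive up to $d$ days late and without time stamps. That guarantee concerns one algorithm, and it deteriorates as soon as $d$ grows. It leaves open how much of the damage is unavoidable, and whether the missing time stamps matter.

We answer both questions for an INS that observes individual edges. Put

$$r_{\rm anon}=\frac{H}{\sqrt T}+\frac{Hd}{T},\qquad r_{\rm stamp}=\frac{H}{\sqrt T}+\frac{Hd}{T}\min\left\{1,\sqrt{\frac{md}{T^2\max\{H,T/d\}}}\right\}.\tag{1}$$

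Up to logarithmic factors, these are the minimax errors of the final recommendation without and with time stamps. In particular, about $m^{1/4}$ opportunities to adapt suffice for the optimal statistical rate, however large $T$ is. The exponent $1/4$ cannot be lowered.

The main difficulty is that an edge can be measured only at loads produced by feasible flows. An obstruction may stay hidden until the INS has learned how to send enough traffic toward it. Our algorithm goes far beyond the loads it has measured well, then averages the overshoot away. A logarithmic barrier keeps it at flows from which most edges can be surveyed in parallel. For the converse, we hide a route in a chain of butterfly networks and show that noisy parallel measurements cannot trace it faster.

## II. Related Work

Learning in nonatomic congestion games was analyzed by Krichene et al. [2], and with stochastic latencies by Vu et al. [3]. Fearnley et al. [4] studied exact payoff queries in atomic congestion games. Dong et al. [5] used decomposability to reduce the number of exact subgradient queries. These works do not treat delay.

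Under adversarial delays, online gradient methods attain $\sqrt{d/T}$ [6]. This is optimal for general Lipschitz convex objectives in high dimension [7]. Smoothness reduces the delay term to $(d/T)^2$ [7], [8]. For data-dependent delays, Dahan et al. [9] obtain a term linear in the number of outstanding reports, using smoothness, time stamps and two gradients per sample.

Without smoothness, parallel methods reach accuracy $\epsilon$ in dimension $m$ with about $m^{1/4}/\epsilon$ [10] or $m^{1/3}\epsilon^{-2/3}$ [11] adaptive rounds. Batched stochastic optimization in low dimension is studied in [12]. Because the Beckmann potential is separable, our round count depends only polylogarithmically on the accuracy.

Several ingredients have antecedents. Improving a flow through a coarse model of the residual problem follows proximity scaling [13] and iterative refinement [14]. Balancing overshoot against exceptional rounds resembles width reduction [15]. The barrier combines conditional value-at-risk [16] with the first-order argument of optimal design [17]. Lemma 3 is a reverse maximal inequality in the spirit of [18], and the hard instance is a form of pointer chasing [19].

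## III. Problem Formulation

**Repeated Congestion Game.** The INS knows a directed network with at most $m$ edges, possibly parallel. Each origin-destination pair $w$ has a demand $\alpha_w$ and a set $\mathcal P_w$ of simple paths. Let $Q$ be the polytope of feasible edge flows.

*Standing Assumption 1.* We have $\sum_w\alpha_w\le1$ and $\sum_w\alpha_w\max_{p\in\mathcal P_w}|p|\le H$, where $2\le H\le m$.

Thus each $q\in Q$ has entries in $[0,1]$ and $\|q\|_1\le H$. On day $t$ the INS assigns $q^t\in Q$, which generates the *report* $(l_e(q^t_e,\omega^t))_e$.

*Standing Assumption 2.* The states $\omega^t$ are i.i.d., and $l_e\in[0,1]$. Each mean latency $\bar l_e(s)=\mathbb E\,l_e(s,\omega)$ is continuous and nondecreasing.

The latencies are unknown and may be correlated across edges. We extend $\bar l_e$ by constants outside $[0,1]$. The mean Wardrop equilibria minimize

$$\Phi(q)=\sum_e\int_0^{q_e}\bar l_e(s)\,ds$$

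over $Q$. Fix a minimizer $q^*$, with value $\Phi^*$.

**Attack Model.** The attacker observes all flows and reports generated so far. It must release the report of day $t$ by the end of day $t+d-1$, and the INS knows $d$. In the *stamped* model each report carries its date. In the *anonymous* model, as in [1], it does not.

The feedback in [1] consists of path latencies, which are sums of edge latencies. Our lower bounds hold for that feedback as well. Our algorithm uses the individual edges.

**Measuring Resilience.** After day $T$ the INS recommends a flow $\hat q\in Q$, based on the reports it has received. Computation is unrestricted.

*Definition 1.* The minimax errors $\epsilon^*_{\rm anon}$ and $\epsilon^*_{\rm stamp}$ are the values, in the two models, of

$$\sup_{\text{networks}}\ \inf_{\text{algorithms}}\ \sup_{\text{latencies, attackers}}\mathbb E[\Phi(\hat q)-\Phi^*].$$

Given a confidence level $\delta$, set $P=\lceil\log_2(mT)\rceil+1$ and $L=P+\ln(1/\delta)$. The symbol $\lesssim$ hides absolute constants, and a tilde hides fixed powers of $L$. Throughout, $T\ge C_0dP^5$ for a large absolute constant $C_0$.

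## IV. Traffic Assignment with Controlled Overshoot

Let $C$ be a large absolute constant. Let $\rho=2^b$ and $n$ be the largest powers of two not exceeding $T/(CdP^4)$ and $T/(CP^5)$, respectively. We choose $C_0$ so that $\rho\ge512$ and $n\ge1$. Put

$$R=\rho P,\qquad \eta=2^{1-P},\qquad M=2mP.$$

The algorithm runs in *stages*. A stage has a center $z\in Q$ and *rounds* $t=0,\dots,R$. Round $t$ selects a displacement $x^t\in Q-z$, starting with $x^0=0$. Measurements are not shared between stages.

**Cells and Probes.** An *index* is a signed edge $i=(e,\pm)$. For an edge vector $x$, write $x_i=\pm x_e$. The function $\lambda_i(s)=\pm\bar l_e(z_e\pm s)$ is nondecreasing. Divide the nonnegative displacements into cells

$$J_a=[2^{-a},2^{1-a})\quad(0\le a<P),\qquad J_P=[0,\eta).$$

Cell numbers above $P$ are read as $P$. Let $s_a$ be the left endpoint of $J_a$.

To *probe* $x$ is to assign the feasible flows $z$ and $z+2^{-j}x$ for $0\le j<P$. We say that $x$ *reaches* $(i,a)$ if $x_i\ge s_a$ or $a=P$. The probe then gives a signed reading with mean $\lambda_i(s)$ for some $s\in[s_a,2s_a]$. For $a=P$ we use the reading at $z$.

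Each round is measured as follows.

- *With stamps,* probe $x^t$ a total of $d$ times and wait $d$ days.
- *Without stamps,* for each power of two $B\le R+1$, divide the rounds into consecutive blocks of $B$. Whenever a block is completed, draw one of its rounds uniformly. Probe that round's displacement, holding each flow for $3Bd$ days.

**Lemma 1.** *The INS can maintain numbers $\hat\lambda_{i,a}$ such that, with probability at least $1-\delta$, throughout all stages,*

$$\lambda_i(s_a)\le\hat\lambda_{i,a}\le\lambda_i(2s_a)+w_{i,a},\qquad 0\le w_{i,a}\le2.\tag{2}$$

*With stamps, the width satisfies $w_{i,a}\lesssim\sqrt{L/N}$ once $N$ probes have reached $(i,a)$. Without stamps, $w_{i,a}\lesssim L/\sqrt{jd}+L/j$ once $j$ rounds have reached it.*

Lemmas 1–3 are proved in the Appendix.

Call $(i,a)$ *old* in round $t$ if one of $x^0,\dots,x^{t-1}$ reached it, and *new* otherwise. Define the model

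$$F^t(x)=\sum_i\int_0^{(x_i)_+}f_i^t(s)\,ds,\qquad f_i^t\big|_{J_a}=\begin{cases}\hat\lambda_{i,a+1},&(i,a)\text{ old},\\ \hat\lambda_{i,a+b},&(i,a)\text{ new}.\end{cases}$$

A new cell is priced by measurements taken $\rho$ times closer to the center. This is what permits overshoot.

**The Barrier.** We represent the center as the mean $\bar\nu$ of a distribution $\nu$ on the vertices of $Q$. For $k\in\{1,2,4,\dots,2^{P-1}\}$, let $\psi_k(u)=\max\{ku,-u\}$ and define

$$W_{i,k}(\nu)=\eta+\min_v\mathbb E_{q\sim\nu}\psi_k(q_i-v),\qquad \Psi(\nu)=\sum_{i,k}\ln W_{i,k}(\nu),$$

$$U(\nu)=\sum_{i,k}k\left(\frac{q_i^*-\bar\nu_i}{W_{i,k}(\nu)}-2\right)_+.$$

The function $\Psi$ is continuous and has at most $M$ terms. The quantity $U$ appears only in the analysis.

**Lemma 2.** *The lower right derivative of $\theta\mapsto\Psi((1-\theta)\nu+\theta\nu')$ at zero is at least $-M$. If $\bar\nu'=q^*$, it is at least $U(\nu)-M$.*

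**Lemma 3.** *For every $\nu$ and $k$ there is a list of $16kP^2$ feasible flows with the following property. Whenever $W_{i,k}(\nu)\ge4\eta$, some flow $q$ on the list has $q_i-\bar\nu_i>W_{i,k}(\nu)/4$.*

Call $\nu$ *well spread* if, for every $k$,

$$\#\{i:q_i^*-\bar\nu_i>\rho W_{i,k}(\nu)/4\}\le\frac{2^{15}M}{k\rho}.\tag{3}$$

> **Algorithm 1: Controlled Overshoot**
>
> **Input:** a tolerance $\bar\epsilon$. Initialize $\nu\in\arg\max\Psi$.
>
> **For** stages $s=0,\dots,9P-1$:
>
> 1. Set $z=\bar\nu$ and $\Gamma=\max\{H(11/12)^s,\,8\bar\epsilon\}$.
> 2. *Survey (with stamps only).* For each power of two $k\le n$ and each $q$ on the list of Lemma 3, probe $q-z$ a total of $n/k$ times.
> 3. Measure round $0$.
> 4. For $t=1,\dots,R$, choose $\nu^t$ minimizing $F^t(\bar\nu^t-z)-\frac{\Gamma}{8M}\Psi(\nu^t)$. Set $x^t=\bar\nu^t-z$ and measure round $t$.
> 5. Replace $\nu$ by $\nu'=\frac56\nu+\frac1{6R}\sum_{t=1}^R\nu^t$.
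>
> **Output:** $\hat q=\bar\nu$.

There are $O(nP^5)$ survey days and $O(\rho dP^4)$ other days. The algorithm therefore finishes by day $T$ when $C$ is large.

**Progress in One Stage.** Write $x^*=q^*-z$, so that $\sum_i(x_i^*)_+\le2H$. An index is *heavy* if $x_i^*>8H/\rho$, and *light* otherwise. A round $t\ge1$ is *good* if no heavy index reaches a new cell in it. There are at most $\rho/4$ heavy indices, and each reaches a new cell in at most $P$ rounds. Hence at least $3R/4$ rounds are good.

If $0\le x_i^t\le x_i^*$, let $w_i^t$ be the width in (2) of the bound used for $f_i^t(x_i^t)$. Otherwise set $w_i^t=0$. Define

$$\mathrm{Err}=12m\eta+\frac1R\sum_{t\text{ good}}\sum_iw_i^t\,(x_i^*)_+.\tag{4}$$

**Lemma 4.** *Suppose that (2) holds, that $G:=\Phi(z)-\Phi^*\le\Gamma$, and that $\mathrm{Err}\le\Gamma/8$. Then $\Phi(\bar\nu')-\Phi^*\le11\Gamma/12$, and $\nu'$ is well spread.*

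*Proof.* Put $h_i(s)=\lambda_i(s_+)-\lambda_i(0)$ and $D_i(s)=\int_0^sh_i$. Each $D_i$ is convex, nondecreasing, 1-Lipschitz, and zero on $(-\infty,0]$. We have

$$g(x):=\Phi(z+x)-\Phi(z)=\langle\bar l(z),x\rangle+\sum_iD_i(x_i).$$

Likewise $F^t(x)=\langle\bar l(z),x\rangle+\sum_iF_i^t(x_i)$, where $F_i^t$ vanishes on $(-\infty,0]$ and has slope $f_i^t-\lambda_i(0)$ elsewhere. By (2), its slope $y$ on $J_a$ satisfies

$$h_i(s/c-\eta)\le y\le h_i(s)+w\qquad\text{for all }s\in\overline{J_a}.\tag{5}$$

Here $w$ is the width of the bound used, with $c=4$ for an old cell and $c=2\rho$ for a new one.

*Step 1: one round.* Let $u=x^*$ in a good round and $u=0$ otherwise. Let $y_i$ be the right derivative of $F_i^t$ at $x_i^t$ if $u_i\ge x_i^t$, and the left derivative otherwise. Let $c_i^t$ be the constant $c$ of the cell supplying this derivative. If the derivative comes from the negative half-line, take $c_i^t=4$.

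The function $A_i^t(s)=c_i^tD_i(s/c_i^t-\eta)$ is convex and at most $D_i(s)$. We claim that

$$y_i(u_i-x_i^t)\le D_i(u_i)-A_i^t(x_i^t)+w_i^t(u_i)_+.\tag{6}$$

There are three cases.

- If $u_i<x_i^t$, then $y_i\ge(A_i^t)'(x_i^t)$, by (5) or because both vanish. The left side is thus at most $A_i^t(u_i)-A_i^t(x_i^t)$.
- If $u_i\ge x_i^t$ and $x_i^t<0$, then $y_i=A_i^t(x_i^t)=0$.
- If $0\le x_i^t\le u_i$, then (5) and convexity bound the left side by $D_i(u_i)-D_i(x_i^t)+w_i^tu_i$.

Now move $\nu^t$ toward a distribution with mean $z+u$. Optimality of $\nu^t$, Lemma 2 and (6) give

$$\langle\bar l(z),x^t\rangle+\sum_iA_i^t(x_i^t)+\frac{\Gamma}{8M}U(\nu^t)\mathbf 1_{\{t\text{ good}\}}\le g(u)+\frac\Gamma8+\sum_iw_i^t(u_i)_+.\tag{7}$$

*Step 2: averaging.* If $c_i^t=2\rho$, then index $i$ reaches a new cell in round $t$. Hence $\sum_tc_i^t\le4R+2\rho P=6R$.

Let $x'=\bar\nu'-z=\frac1{6R}\sum_tx^t$. Apply Jensen's inequality to $D_i(\cdot-\eta)$, with weight $c_i^t/(6R)$ at $x_i^t/c_i^t$ and the remaining weight at zero. This gives

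$$\frac1{6R}\sum_tA_i^t(x_i^t)\ge D_i(x_i'-\eta)\ge D_i(x_i')-\eta.$$

Write $G'=\Phi(\bar\nu')-\Phi^*$ and $\bar U=\frac1R\sum_{t\text{ good}}U(\nu^t)$. Averaging (7) over $t$ yields

$$6(G'-G)+\frac{\Gamma}{8M}\bar U\le-\frac34G+\frac\Gamma8+\mathrm{Err}\le-\frac34G+\frac\Gamma4.$$

Therefore $G'\le\frac78G+\frac1{24}\Gamma\le\frac{11}{12}\Gamma$. Since $G'\ge0$, we also get $\bar U\le48M$.

*Step 3: spread.* Fix $i$ and $k$. Let $W'=W_{i,k}(\nu')$, and let $v$ attain the minimum defining it. The numbers $a_t=\eta+\mathbb E_{\nu^t}\psi_k(q_i-v)$ have average at most $6W'$. At least $R/2$ rounds thus have $a_t\le12W'$, and at least $R/4$ of these are good. Since $\psi_k\ge|\cdot|$, those rounds satisfy

$$W_{i,k}(\nu^t)\le12W',\qquad \bar\nu_i^t\le v+12W'\le\bar\nu_i'+13W'.$$

Suppose $q_i^*-\bar\nu_i'>\rho W'/4$. In each such round, the $(i,k)$ term of $U(\nu^t)$ is at least

$$k\left(\frac{\rho/4-13}{12}-2\right)\ge\frac{k\rho}{96}.$$

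Each such index therefore contributes at least $k\rho/384$ to $\bar U\le48M$. This proves (3). ∎

## V. Resilience Analysis

**Achievable Rates.** It remains to bound the stage error (4).

**Theorem 1.** *For a suitable $\bar\epsilon$ depending only on $m,H,d,T,\delta$, and against every attacker, Algorithm 1 satisfies the following with probability at least $1-\delta$:*

$$\Phi(\hat q)-\Phi^*=\begin{cases}\tilde O(r_{\rm anon})&\text{without stamps},\\ \tilde O(r_{\rm stamp})&\text{with stamps}.\end{cases}$$

*Proof.* Work on the event of Lemma 1. Note that $\rho,R=\tilde\Theta(T/d)$, $n=\tilde\Theta(T)$ and $m\eta\le1/T$. We split (4) according to the cell containing $x_i^t$.

*Old cells.* Consider the $j$-th round in which $x_i^t\in J_a$ with $(i,a)$ old. At least $j$ earlier rounds reached $(i,a)$, and hence $(i,a+1)$. Put $\chi=0$ with stamps and $\chi=1$ without. Old cells contribute at most a constant times

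$$\frac{HP}{R}\sum_{j=1}^R\left(\frac L{\sqrt{jd}}+\frac{\chi L}{j}\right)=\tilde O\left(\frac H{\sqrt T}+\chi\frac{Hd}T\right).$$

*New cells.* Only light indices contribute, each in at most $P$ rounds. Since widths are at most $2$, the contribution is at most $4H/\rho=\tilde O(Hd/T)$. This settles the bound without stamps.

With stamps, suppose that the stage starts from a well spread $\nu$. Let $k_i$ be the least power of two $k\le n$ with $x_i^*\le\rho W_{i,k}(\nu)/4$. Put $k_i=2n$ if there is none. By (3),

$$\sum_{i:k_i>1}k_i\lesssim PM/\rho.\tag{8}$$

Suppose $0\le x_i^t\le x_i^*$, with $x_i^t$ in a new cell $J_a$, and let $k_i\le n$. If $a+b<P$, then

$$\eta\le s_{a+b}\le x_i^*/\rho\le W_{i,k_i}(\nu)/4.$$

By Lemma 3, at least $n/k_i$ survey probes reached $(i,a+b)$. If $a+b\ge P$, all of them did. Thus $w_i^t\lesssim\sqrt{Lk_i/n}$, and this bound is trivial when $k_i=2n$.

The light indices satisfy $\sum(x_i^*)_+^2\lesssim H^2/\max\{H,\rho\}$. Separate those with $k_i=1$, and apply Cauchy–Schwarz and (8) to the rest. The contribution of new cells is at most a constant times

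$$\frac1\rho\sqrt{\frac Ln}\left(H+H\sqrt{\frac{PM}{\rho\max\{H,\rho\}}}\right)=\tilde O\left(\frac H{\sqrt T}+\frac{Hd}T\sqrt{\frac{md}{T^2\max\{H,T/d\}}}\right).$$

We use the smaller of the two bounds for new cells.

*Induction.* Let $\bar\epsilon$ be the resulting deterministic bound on $\mathrm{Err}$. The initial gap is at most $H$. Lemma 2 gives $U(\nu)\le M$ for the initial $\nu$, which implies (3) because $\rho/4-2\ge\rho/8$. Lemma 4 now applies to each stage in turn. As $(11/12)^9<1/2$, the final gap is at most $\max\{H/T,8\bar\epsilon\}$. ∎

**Unavoidable Loss.** The following bounds apply to every randomized algorithm.

**Theorem 2.**

*(a) $\epsilon^*_{\rm stamp}\gtrsim H/\sqrt T$.*

*(b) $\epsilon^*_{\rm anon}\gtrsim H/\sqrt T+Hd/T$.*

*(c) $\epsilon^*_{\rm stamp}=\tilde\Omega(r_{\rm stamp})$, even if every report has the same delay.*

*Proof of (a) and (b).* Take unit demand and two disjoint routes of $h=\lfloor H/2\rfloor$ edges each. Edges on the second route have latency $1/2$. All edges on the first share one Bernoulli latency, with mean $1/2\pm\Delta$ and a uniformly random sign. The gap is $h\Delta$ times the flow on the worse route. If the observations under the two signs are within total variation $1/2$, the expected gap is at least $h\Delta/4$.

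For $\Delta=1/(8\sqrt T)$ this condition follows from Pinsker's inequality. That proves (a), and also (b) when $d\le20\sqrt T$.

For larger $d$, put $w=\lfloor d/2\rfloor$, $a=(w-1)/2$ and $\Delta=a/(2T)$. On day $w+j$, for $j\ge1$, the attacker releases the oldest withheld report whose Bernoulli value is $j\bmod2$. If the number of ones generated by some day $t$ differs from $t/2$ by more than $a$, it releases everything and stops attacking.

This strategy is admissible. The $k$-th report of either value is due on day $w+2k-1$ or $w+2k$. By then at least $k+(w-1)/2-a=k$ such reports exist. If it was generated on day $s$, then $k\le s/2+a$, so it is due by day $s+w+2a\le s+d-1$.

By Kolmogorov's maximal inequality, the attacker stops with probability at most $T/a^2\le1/4$ under either sign. Otherwise the INS sees the same alternating stream. This proves (b). Part (c) is proved in the Appendix. ∎

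Taking $\delta=1/T$ in Theorem 1 gives the minimax characterization.

**Corollary 1.** *We have $\epsilon^*_{\rm anon}=\tilde\Theta(r_{\rm anon})$ and $\epsilon^*_{\rm stamp}=\tilde\Theta(r_{\rm stamp})$. Up to logarithmic factors, the largest delay that preserves the attack-free rate $H/\sqrt T$ is $\sqrt T$ without stamps and*

$$\max\left\{\sqrt T,\ \frac T{m^{1/4}},\ T\Big(\frac Hm\Big)^{1/3}\right\}$$

*with stamps.*

If the INS keeps recommending $\hat q$ after day $T$, those later flows form an $(\epsilon,\delta)$-Wardrop Non-Equilibrium Solution in the sense of [1], with $\epsilon$ given by Theorem 1.

## VI. Conclusion

A delay attack causes two kinds of damage. It limits adaptation, which is harmless once about $m^{1/4}$ feedback cycles remain. Without time stamps it also biases the observations, at a cost of order $Hd/T$ even on two routes. Trustworthy time stamps remove this second cost.

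The algorithm needs edge readings and may assign poor flows while learning. We have not shown that it runs in polynomial time. For $H<T/d$, the hard network places a small demand on long routes, so a length limit on every route might allow a faster rate. Whether path latencies alone suffice for $r_{\rm stamp}$ remains open.

## Appendix

*Proof of Lemma 1.* Set $\hat\lambda_{i,a}=1$ when there are no readings. Otherwise add an error bound to the signed average described below, and cap the result at $1$. As $\lambda_i\ge-1$, a width of $2$ is always valid.

With stamps, average the readings from all $N$ probes that reached $(i,a)$. All of them have arrived, and their conditional means lie in $[\lambda_i(s_a),\lambda_i(2s_a)]$. Azuma's inequality, with a union bound over stages, cells and $N\le T$, gives the error bound $O(\sqrt{L/N})$.

Without stamps, consider a flow held for $3Bd$ days. Every report arriving between the $d$-th and last days of this run belongs to the run, and at most $2d$ of its reports are omitted. Their average is therefore within $1/B$ of the average over the whole run. Hoeffding's inequality gives the error bound $O(\sqrt{L/(Bd)}+1/B)$, simultaneously for all runs and edges. For each cell, use the longest run available.

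Fix a stage, a cell and $B$. Let $p_r$ be the fraction of rounds in block $r$ that reach the cell. The process

$$\mathbf 1\{\text{none of the first }r\text{ draws reaches the cell}\}\,e^{p_1+\dots+p_r}$$

is a nonnegative supermartingale. So the probability that $\sum p_r$ reaches $C'L$ before some draw reaches the cell is at most $e^{-C'L}$. Take a union bound with $C'$ large.

After $j$ rounds have reached the cell, the completed blocks have $\sum p_r\ge j/B-1$. Also, $B=1$ measures every round. A run with $B\gtrsim j/L$ is therefore available, which gives the stated width. ∎

*Proof of Lemma 2.* Fix $i,k$. Write $W=W_{i,k}(\nu)$, and let $W_\theta$ be its value at the mixture. Always $W_\theta\ge(1-\theta)W$, which gives the first claim.

Suppose $\bar\nu'=q^*$, and let $u$ be the $(i,k)$ term of $U(\nu)$. For $v\le\bar\nu_i+2W$, Jensen's inequality bounds the expression defining $W_\theta$ below by

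$$(1-\theta)W+\theta k(q_i^*-v)_+\ge W(1-\theta+\theta u).$$

For larger $v$, that expression is at least $(1-\theta)(v-\bar\nu_i)\ge2(1-\theta)W$. Hence $W_\theta\ge W(1-\theta+\theta u)$ for small $\theta$. Take logarithms and sum. ∎

*Proof of Lemma 3.* Fix $i$ with $\beta:=W_{i,k}(\nu)/4\ge\eta$. Let $Y_j$ be the average of $2^j$ independent copies of $q_i-\bar\nu_i$, where $q\sim\nu$. Put $p_j=\mathbb P(Y_j>\beta)$ and $V_j=\mathbb E\max\{Y_j,\beta\}$. We have

$$3\beta\le\mathbb E\psi_k(Y_0-\beta)=(k+1)\mathbb E(Y_0-\beta)_++\beta,$$

so $V_0\ge\beta(1+1/k)$. The variance of $Y_0$ is at most $1/4$, so

$$V_{4P}\le\beta+2^{-2P-1}\le\beta\left(1+\tfrac1{2k}\right).$$

Write $Y_{j+1}=(Y'+Y'')/2$ with independent copies of $Y_j$, and let $A=\{\max(Y',Y'')>\beta\}$. As $Y'$ has mean zero,

$$\mathbb E[Y';A]=-\mathbb E[Y';A^c]=(1-p_j)\mathbb E[Y';Y'>\beta].$$

Bound $\max\{Y_{j+1},\beta\}$ below by $Y_{j+1}$ on $A$ and by $\beta$ elsewhere. Then

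$$V_{j+1}\ge\mathbb E[Y';A]+\beta(1-p_j)^2=(1-p_j)V_j.$$

It follows that $\prod_{j<4P}(1-p_j)\le V_{4P}/V_0\le1-1/(4k)$.

For each $j<4P$, put on the list $4kP$ independent averages of $2^j$ draws from $\nu$. These flows are feasible. The list fails for $i$ with probability at most $e^{-P}<1/(2m)$, so some list works for all indices. Finding it requires no measurements. ∎

*Proof of Theorem 2(c).* The attacker delays every report maximally. Divide time into windows of $d$ days, and treat $\hat q$ as a final window. There are $S=\lceil T/d\rceil+1$ windows, and the flows in each depend only on reports from earlier ones. Put

$$N=2S,\qquad H'=\max\{H,2N\log_2m\},\qquad\alpha=H/H'.$$

If $m/(2H')<2^{16}N\log_2^2m$, then $r_{\rm stamp}=\tilde O(H/\sqrt T)$ and (a) suffices. Otherwise let $p=2^r$ be the largest power of two not exceeding $m/(2H')$. Then $p\ge2^{15}Nr^2$. Set

$$\tau=\frac{\alpha}{6Nr},\qquad n_0=\left\lfloor\frac{2^{15}Nr^2T}{p}\right\rfloor,\qquad\gamma=\frac1{2^{12}r\sqrt{n_0+1}}.$$

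*The network.* A *butterfly* has $r$ layers of edges between successive copies of $\{0,1\}^r$. In layer $j$, an edge either keeps or flips bit $j$. Every input is joined to every output by exactly one path. Each layer consists of $p/2$ *switches*, each with two inputs, two outputs and four edges.

Every switch receives an independent fair setting. Either its two straight edges or its two crossing edges are *open*, and the other two are *closed*.

A *module* consists of $N$ butterflies in series. Its entry is one fixed input, and all final outputs are joined to its exit by edges of zero latency. The open edges form $p$ disjoint *strands* through the module. The strand starting at the entry is the *true* one.

Connect $c=\lfloor H'/(2Nr)\rfloor$ independent modules in series, and send demand $\alpha$ through them with all routes allowed. There are at most $3pNrc\le m$ edges. Routes have at most $H'$ edges, so Standing Assumption 1 holds.

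Butterfly edges have independent Bernoulli latencies. The mean is $1/2$ on an open edge and $1/2+\gamma\varphi(q_e)$ on a closed edge, where

$$\varphi(s)=\min\{1,(s/\tau-1)_+\}.$$

The baseline $1/2$ adds a constant to $\Phi$, so following the true strands is optimal.

A flow *samples* a switch if one of the switch's edges has load above $\tau$. Each flow samples at most $6Nr$ switches per layer. Suppose $\hat q$ fails to sample some switch on the true strand of a module. Then at least $\alpha-\tau$ flow leaves that strand through its $Nr$ closed outgoing edges. The module's contribution to the gap is at least

$$\gamma(\alpha-\tau-2\tau Nr)\ge\alpha\gamma/2.\tag{9}$$

We show that this happens with probability at least $1/2$ in each module. Fix a module, the algorithm's random seed, and all randomness of the other modules.

*Removing the noise.* Give each switch a tape of independent entries. An entry has four independent bits, with mean $1/2+\gamma$ for the closed edges and $1/2$ for the open ones. Each day that samples the switch uses the next entry. An edge reports its bit with probability $\varphi(q_e)$, and a fresh fair bit otherwise. This reproduces the law of the reports.

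The laws of the first $n_0$ entries under the two settings have relative entropy at most $32n_0\gamma^2$. Their total variation $\vartheta$ is thus at most $4\gamma\sqrt{n_0}$. We may therefore *flag* each switch with probability $\vartheta$, independently of its setting, and draw the first $n_0$ entries of every unflagged switch from a law that does not depend on the setting.

Let $X_0=\emptyset$. For $1\le s\le S$, let $X_s$ contain the flagged switches and those sampled on more than $n_0$ days by the end of window $s$. Add to $X_S$ all switches sampled by $\hat q$, and put $X_s=X_S$ for $s>S$. Then

$$\frac{\mathbb E|X_S|}{N}\le2rp\gamma\sqrt{n_0}+\frac{6Nr^2T}{n_0+1}+6Nr^2\le\frac p{1024}.\tag{10}$$

Let $\mathcal F_s$ reveal the flags, the auxiliary randomness, the first $n_0$ entries of unflagged switches, and the settings and tapes of the switches in $X_s$. It determines all reports through window $s$, and hence determines $X_{s+1}$. By induction, the settings outside $X_s$ remain independent and fair given $\mathcal F_s$.

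*Clean paths.* Suppose a butterfly contains $x$ switches of $X_s$. One of its input-output paths is *touched* if it meets such a switch. An input or output is *marked* if more than $p/8$ of its paths are touched. Each switch lies on $2p$ paths, so at most $16x$ inputs and $16x$ outputs are marked.

A path is *clean at time $s$* if $x\le p/128$, it is untouched, and neither endpoint is marked. Otherwise it is *dirty*. Dirty paths stay dirty. At most $128x$ open paths are dirty: the number is at most $34x$ if $x\le p/128$, and at most $p$ otherwise.

Let $\mathcal G$ consist of $\mathcal F_s$ and the settings of all other butterflies. For every input $u$ and output $v$,

$$\mathbb P(u\to v\text{ is open and clean}\mid\mathcal G)\le\frac2p\,\mathbb P(\text{the open paths from }u\text{ and into }v\text{ are both clean}\mid\mathcal G).\tag{11}$$

Indeed, the left side vanishes unless $u\to v$ is clean, in which case it equals $1/p$. Then $u$ and $v$ each lie on at least $3p/4$ clean paths, each open with probability $1/p$. Both events on the right have probability at least $3/4$, so their intersection has probability at least $1/2$.

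*Following the true strand.* Set $t_1=0$. Call butterfly $j$ a *stop* if the true strand is clean there at time $t_j$. Put $t_{j+1}=t_j+1$ after a stop, and $t_{j+1}=t_j$ otherwise. Butterfly $1$ is a stop.

For a strand $\sigma$, let $Z_j(\sigma)$ count the consecutive butterflies $j+1,j+2,\dots$ in which $\sigma$ is dirty at time $t_j+1$. The number $Z$ of non-stops is the sum, over all stops $j$, of $Z_j$ for the true strand.

Apply (11) to butterfly $j$ on the event $\{t_j=s\}$. This event is $\mathcal G$-measurable, as is the input $u$ of the true strand. So is the value of $Z_j$ for the strand leaving any given output $v$, because $\mathcal F_s$ determines $X_{s+1}$. Multiplying by that value and summing over $v$, $s$ and $j$ gives

$$\mathbb EZ\le\frac2p\,\mathbb E\sum_\sigma\sum_j\mathbf 1\{j\text{ is a stop and }\sigma\text{ is clean in }j\text{ at time }t_j\}\,Z_j(\sigma).$$

Fix $\sigma$, and suppose that $j<j'$ both satisfy the indicator. Since $t_{j'}\ge t_j+1$, the strand is clean in $j'$ at time $t_j+1$. The run counted by $Z_j(\sigma)$ therefore ends before $j'$.

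The counted runs are thus disjoint, and they consist of open paths that are dirty at time $S$. By (10),

$$\mathbb EZ\le\frac{256}{p}\,\mathbb E|X_S|\le\frac N4.$$

If $\hat q$ samples every switch on the true strand, no stop has $t_j\ge S$. There are then at most $S=N/2$ stops, so $Z\ge N/2$. By Markov's inequality this has probability at most $1/2$.

Summing (9) over the modules, the expected gap is at least

$$\frac{c\alpha\gamma}{4}\ge\frac{H\gamma}{16Nr}=\tilde\Omega\left(\frac HN\min\left\{1,\sqrt{\frac{m}{H'NT}}\right\}\right).$$

Here $N=\Theta(T/d)$ and $H'=\tilde\Theta(\max\{H,T/d\})$, so this is the second term of $r_{\rm stamp}$ in (1). Some fixed choice of settings attains at least this average. Together with (a), this proves (c). ∎
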